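\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{notes}[prop]{Note}

\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\bN}{\beta_{\rm N}}

\title{A short proof of self-averaging\\ at almost all points of the Nishimori manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the self-averaging theorem of Itoi and Sakamoto for mixed $p$-spin glasses with Gaussian couplings. In the infinite volume limit, the variance of the $p$-th ferromagnetic order parameter vanishes for all but countably many values of the mean $p$-spin coupling. On the Nishimori manifold, this variance and that of the $p$-th overlap vanish for all but countably many values of the $p$-spin disorder strength. The proof rests on one gauge identity and on the fact that a convex function is differentiable wherever a differentiable function touches it from above. It is self-contained for finite-range models in any dimension. It applies also to mean field models, for which the known existence of the limiting free energy is quoted.
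\end{abstract}

\section{Introduction}
Nishimori's gauge theory \cite{N} yields exact identities for Ising spin glasses on a submanifold of the parameter space, called the Nishimori line or Nishimori manifold (NM). Nishimori and Sherrington \cite{NS} found that the overlap and the magnetization have the same distribution there, and argued from this that replica symmetry is not broken. To complete their argument one must show that the magnetization concentrates. Convexity of the free energy gives concentration for almost all values of the mean coupling; see Contucci, Giardin\`a and Nishimori \cite{CGN}. However, the NM has measure zero, and it could lie inside the exceptional set.

Two routes to concentration on the NM are available. Itoi and Sakamoto \cite[Theorem 2.6]{IS} treat mixed $p$-spin glasses in finite and infinite dimensions. They control the thermal variance of the overlap by combining gauge identities with bounds on truncated two-point and four-point functions. They then pass to the total variance with the Aizenman--Contucci--Ghirlanda--Guerra (ACGG) identities \cite{AC,GG}. The second route comes from Bayesian inference, where the NM describes the optimal estimator \cite{Iba}. Following Barbier and Macris \cite{BM}, one bounds the thermal and the disorder fluctuations of the derivative of the Hamiltonian along the NM. One then compares this observable with the overlap by Gaussian integration by parts; a short form of the comparison is in \cite[Appendix C]{DM}. Chen and Issa \cite{CI} used this method to obtain concentration at the interior differentiability points of the limiting free energy in tensor inference.

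In the present paper, we complete the Nishimori--Sherrington argument directly. We show that a kink of the free energy in the mean coupling, at a point of the NM, forces a kink of the free energy along the NM, and that there are only countably many of the latter. Both facts come from one application of Jensen's inequality (Lemma \ref{touch}). The theorem of Itoi and Sakamoto follows, with countable exceptional sets.

The ingredients are known. The gauge identity and its consequence for the magnetization go back to Nishimori \cite{N}. The exact average of a ratio of partition functions, and the bound that Jensen's inequality draws from it, are a Gaussian form of relations of Ohzeki and Nishimori \cite{ON}. In statistical terms, the bound says that the true parameter maximizes the expected log-likelihood. Convexity along the NM is due to Morita, Nishimori and Contucci \cite{MNC}, and the passage from differentiability to concentration is classical \cite{E}. Our contribution is the use of the likelihood bound to transfer differentiability from the direction along the NM to a direction across it.

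\section{Mixed $p$-spin glasses in finite dimensions}
\subsection{Definitions}
Let $\Lambda_L:=\{0,\dots,L-1\}^d$. For $\sigma\in\{1,-1\}^{\Lambda_L}$ and $X\subset\Lambda_L$, write $\sigma_X:=\prod_{i\in X}\sigma_i$. Fix a finite set $Q$ of positive integers. For each $p\in Q$, fix a nonempty finite family of $p$-element subsets of $\mathbb Z^d$, and let $\B_p$ be the set of their translates that lie in $\Lambda_L$. Then $|\B_p|/L^d$ has a positive limit as $L\to\infty$. The Hamiltonian is
\begin{equation}\label{H}
H(\sigma,\bm J):=-\sum_{p\in Q}\sum_{X\in\B_p}J_X^p\sigma_X,
\qquad J_X^p:=\Delta_p g_X^p+\mu_p,
\end{equation}
where $\Delta_p>0$, $\mu_p\in\mathbb R$, and the $g_X^p$ are independent standard Gaussian variables. Expectation over them is denoted by $\E$. For $\beta>0$, put
\[
Z_L(\beta,\bm J):=\sum_\sigma e^{-\beta H(\sigma,\bm J)},
\qquad
\langle f(\sigma)\rangle_\beta:=\frac1{Z_L(\beta,\bm J)}\sum_\sigma f(\sigma)e^{-\beta H(\sigma,\bm J)}.
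\]
The same bracket is used for independent samples $\sigma^1,\sigma^2$ of the Gibbs state, and the subscript is dropped when it is clear. The $p$-th ferromagnetic order parameter and the $p$-th overlap are
\[
m^p=m^p(\sigma):=\frac1{|\B_p|}\sum_{X\in\B_p}\sigma_X,
\qquad
R_{1,2}^p:=m^p(\sigma^1\sigma^2),
\]
where configurations are multiplied site by site. We define $m^1$ and $R^1_{1,2}$ with $\B_1=\Lambda_L$ even if $1\notin Q$.

The NM is the set of parameters with
\[
\mu_p=\beta\Delta_p^2\qquad\text{for all }p\in Q.
\]
We use $\beta$ and $(\Delta_p)_{p\in Q}$ as coordinates on it. Thus, when $\Delta_p$ varies on the NM, $\mu_p$ varies with it.

\subsection{Gauge identity and $\mathbb Z_2$-symmetry breaking}
For a configuration $\tau$, let $\bm J\tau$ denote the couplings $J_X^p\tau_X$. Then
\begin{equation}\label{gauge}
H(\sigma,\bm J\tau)=H(\sigma\tau,\bm J),\qquad Z_L(\beta,\bm J\tau)=Z_L(\beta,\bm J).
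\end{equation}
On the NM, a gauge transformation by a Gibbs sample preserves the law of the disorder.

\begin{lemma}\label{NM}
Suppose that $\mu_p=\bN\Delta_p^2$ for all $p\in Q$, with $\bN>0$. For every measurable function $f$ of the couplings that is bounded or nonnegative,
\[
\E\langle f(\bm J\sigma)\rangle_{\bN}=\E f(\bm J).
\]
\end{lemma}

\begin{proof}
Let $\bm 1$ be the configuration with all spins $+1$. The density of $\bm J$ is $\tilde P(\bm J)e^{-\bN H(\bm 1,\bm J)}$, where $\tilde P$ is even in each coupling. Hence
\[
\E\langle f(\bm J\sigma)\rangle_{\bN}
=\sum_\sigma\int f(\bm J\sigma)\,
\frac{e^{-\bN H(\sigma,\bm J)}\,e^{-\bN H(\bm 1,\bm J)}}{Z_L(\bN,\bm J)}\,\tilde P(\bm J)\,d\bm J .
\]
By (\ref{gauge}), the substitution $\bm J\to\bm J\sigma$ exchanges the two exponentials, preserves $Z_L$ and $\tilde P$, and turns $f(\bm J\sigma)$ into $f(\bm J)$. The sum over $\sigma$ then cancels the denominator.
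\end{proof}

For completeness, we first recover the magnetization bounds of \cite[Theorem 2.2]{IS}. The argument is that of \cite{N,IS}, and the result is not used later.

\begin{theorem}\label{Z2}
Suppose that $\mu_p=\bN\Delta_p^2$ for all $p\in Q$, with $\bN>0$. For every $\beta>0$, every $L$ and $k=1,2$,
\[
\big(\E\langle (m^1)^k\rangle_\beta\big)^2\le \E\langle (m^1)^k\rangle_{\bN}.
\]
In particular, for $Q=\{2\}$, if $\lim_{L\to\infty}\E\langle (m^1)^2\rangle_\beta=0$ at $\beta=\bN$, then this holds at every $\beta$. For $Q=\{1,2\}$ and $\Delta_1=\sqrt{\mu_1/\bN}$, the same is true of $\lim_{\mu_1\searrow0}\limsup_{L\to\infty}|\E\langle m^1\rangle_\beta|=0$.
\end{theorem}

\begin{proof}
For $X\subset\Lambda_L$, the function $f(\bm J)=\langle\sigma_X\rangle_\beta$ satisfies $f(\bm J\tau)=\tau_Xf(\bm J)$. Lemma \ref{NM} gives $\E\langle\sigma_X\rangle_\beta=\E\langle\sigma_X\rangle_\beta\langle\sigma_X\rangle_{\bN}$. Using this at $\beta$ and at $\bN$, we get
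$(\E\langle\sigma_X\rangle_\beta)^2\le\E\langle\sigma_X\rangle_{\bN}^2=\E\langle\sigma_X\rangle_{\bN}$.
Since $(m^1)^k$ is an average of monomials $\sigma_X$, convexity of the square finishes the proof.
\end{proof}

\subsection{Self-averaging of order parameters on the NM}\label{SA}
Fix $p\in Q$, $\beta>0$, and the parameters $\Delta_q,\mu_q$ with $q\ne p$. From now on, $Z_L(\Delta,\mu)$ denotes the partition function at $(\Delta_p,\mu_p)=(\Delta,\mu)$, always built from the same standard Gaussian variables. Put
\[
V:=|\B_p|,\qquad \psi_L(\Delta,\mu):=\frac1V\log Z_L(\Delta,\mu).
\]
The parameter $\mu$ enters $-H$ only through the term $\mu Vm^p$. Therefore $\psi_L$ is convex and $\beta$-Lipschitz in $\mu$.

The first two lemmas are standard and do not involve the NM.

\begin{lemma}\label{limit}
For every $(\Delta,\mu)$, the random variable $\psi_L(\Delta,\mu)$ converges in $L^1$ to a constant $F(\Delta,\mu)$. In particular, $F$ is convex and $\beta$-Lipschitz in $\mu$.
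\end{lemma}

\begin{proof}
Fix $\ell$ and pack $\lfloor L/\ell\rfloor^d$ disjoint translates of $\Lambda_\ell$ into $\Lambda_L$. Delete the $O(L^d/\ell+\ell L^{d-1})$ interactions that are not contained in one of these cubes. Each deletion changes $\log Z_L$ by at most $\beta|J_X^q|$. What remains is a sum of $\lfloor L/\ell\rfloor^d$ independent copies of $\log Z_\ell$, plus $\log2$ for each of the $O(\ell L^{d-1})$ uncovered sites. With $c_\ell:=\ell^{-d}\,\E\log Z_\ell$, the law of large numbers gives
\[
\limsup_{L\to\infty}\E\big|L^{-d}\log Z_L-c_\ell\big|\le C/\ell,
\]
where $C$ does not depend on $\ell$. Hence $|c_\ell-c_{\ell'}|\le C/\ell+C/\ell'$. So $c_\ell$ converges, and $L^{-d}\log Z_L$ converges in $L^1$ to the same limit. Finally, $V/L^d$ has a positive limit.
\end{proof}

\begin{lemma}\label{conc}
If $F(\Delta,\cdot)$ is differentiable at $\mu$, then at $(\Delta_p,\mu_p)=(\Delta,\mu)$
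\begin{equation}\label{varm}
\lim_{L\to\infty}\E\langle(m^p-\E\langle m^p\rangle)^2\rangle=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $c:=\beta^{-1}\partial_\mu F(\Delta,\mu)\in[-1,1]$. For $t>0$, Jensen's inequality and $e^{|x|}\le e^x+e^{-x}$ give
\[
e^{\beta tV\langle|m^p-c|\rangle}
\le 2\max_\pm\big\langle e^{\pm\beta tV(m^p-c)}\big\rangle
=2\max_\pm\frac{Z_L(\Delta,\mu\pm t)}{Z_L(\Delta,\mu)}\,e^{\mp\beta tVc}.
\]
Take logarithms, divide by $\beta tV$ and apply Lemma \ref{limit}:
\[
\limsup_{L\to\infty}\E\langle|m^p-c|\rangle
\le\max_\pm\frac{F(\Delta,\mu\pm t)-F(\Delta,\mu)\mp\beta tc}{\beta t}.
\]
The right side tends to $0$ as $t\searrow0$. The variance in (\ref{varm}) is at most $\E\langle(m^p-c)^2\rangle\le2\,\E\langle|m^p-c|\rangle$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{touch}
Suppose that $\mu_q=\beta\Delta_q^2$ for all $q\ne p$. For all but countably many $s>0$, the function $F(s,\cdot)$ is differentiable at $\beta s^2$.
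\end{lemma}

\begin{proof}
Let $a,s>0$, and consider the system at the point $(\Delta_p,\mu_p)=(a,\beta a^2)$ of the NM. Multiplying its $p$-spin couplings by $s/a$ produces the system at $(s,\beta sa)$. With $u:=\beta(s/a-1)$, Lemma \ref{NM} gives
\[
\E\,\frac{Z_L(s,\beta sa)}{Z_L(a,\beta a^2)}
=\E\Big\langle\exp\Big(u\sum_{X\in\B_p}J_X^p\sigma_X\Big)\Big\rangle
=\E\exp\Big(u\sum_{X\in\B_p}J_X^p\Big)
=e^{V\beta^2(s^2-a^2)/2},
\]
because the last sum is Gaussian with mean $V\beta a^2$ and variance $Va^2$. Jensen's inequality for the logarithm and Lemma \ref{limit} yield
\begin{equation}\label{key}
G_s(a):=F(s,\beta sa)-\frac{\beta^2s^2}2\ \le\ F(a,\beta a^2)-\frac{\beta^2a^2}2=:G(a),
\end{equation}
with equality when $a=s$.

Each $G_s$ is convex, so $G=\max_{s>0}G_s$ is convex on $(0,\infty)$. It is therefore differentiable outside a countable set. If $G$ is differentiable at $s$, then (\ref{key}) gives, as $t\searrow0$,
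\[
0\le G_s(s+t)+G_s(s-t)-2G_s(s)\le G(s+t)+G(s-t)-2G(s)=o(t).
\]
Thus the two one-sided derivatives of $G_s$ agree at $s$. This means that $F(s,\cdot)$ is differentiable at $\beta s^2$.
\end{proof}

\begin{theorem}\label{MT}
Let $p\in Q$ and $\beta>0$.
\begin{enumerate}
\item[(i)] Fix all parameters other than $\mu_p$. For all but countably many $\mu_p$,
\[
\lim_{L\to\infty}\E\langle(m^p-\E\langle m^p\rangle)^2\rangle=0.
\]
\item[(ii)] Fix $\Delta_q$ for $q\neq p$. On the NM, for all but countably many $\Delta_p>0$,
\[
\lim_{L\to\infty}\E\langle(R_{1,2}^p-\E\langle R_{1,2}^p\rangle)^2\rangle
=\lim_{L\to\infty}\E\langle(m^p-\E\langle m^p\rangle)^2\rangle=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The convex function $F(\Delta_p,\cdot)$ is differentiable outside a countable set, so Lemma \ref{conc} gives (i). Lemmas \ref{conc} and \ref{touch} give (ii) for $m^p$. For the overlap, apply Lemma \ref{NM} to $f(\bm J)=\langle(m^p)^k\rangle$ with $k=1,2$. By (\ref{gauge}), $f(\bm J\tau)=\langle m^p(\sigma\tau)^k\rangle$, and we obtain the Nishimori--Sherrington identity
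\[
\E\langle(R_{1,2}^p)^k\rangle=\E\langle(m^p)^k\rangle .
\]
The two variances in (ii) are therefore equal for every $L$.
\end{proof}

By Fubini's theorem, the conclusion of (ii) holds for all $p\in Q$ simultaneously at almost every point of the NM.

\paragraph{Example.} Take $Q=\{2\}$ with nearest neighbor bonds, which is the Edwards--Anderson model. On the Nishimori line the Gibbs state depends on the parameters only through $\beta\Delta_2$. The bond overlap is self-averaging for all but countably many values of this product.

\section{Mean field mixed $p$-spin glasses}
\subsection{Definitions}
Now let $\Lambda_L:=\{1,\dots,L\}$, and let $\B_p$ be the family of all its $p$-element subsets. The couplings in (\ref{H}) are replaced by
\[
J_X^p:=L^{(1-p)/2}\Delta_pg_X^p+L^{1-p}\mu_p.
\]
The order parameters and the NM are defined as before. In the definition of $\psi_L$ we take $V:=L^{1-p}|\B_p|$, so that $V/L\to1/p!$.

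\subsection{Self-averaging of order parameters}
Only Lemma \ref{limit} used the lattice. The existence of the limiting free energy is an input in \cite{IS} as well. For mean field models it follows from the next result of Chen \cite[Corollary 1.2]{C}, which we state for Ising spins and without the formula for the limit. The case $W=0$ is due to Panchenko \cite{P}.

\begin{prop}[\cite{C}]\label{Chen}
Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$, and let $W$ be a real polynomial. Let $Y_L$ be a centered Gaussian process on $\{1,-1\}^L$ with $\E Y_L(\sigma^1)Y_L(\sigma^2)=L\xi(R^1_{1,2})$. Then
\[
\frac1L\,\E\log\sum_\sigma\exp\big(Y_L(\sigma)+LW(m^1(\sigma))\big)
\]
converges as $L\to\infty$.
\end{prop}

\begin{theorem}\label{MF}
Theorems \ref{Z2} and \ref{MT} hold for the mean field model.
\end{theorem}

\begin{proof}
Apart from Lemma \ref{limit} and $V\to\infty$, the proofs used three properties of the independent Gaussian couplings:
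\begin{itemize}
\item the ratio of the mean of $J_X^q$ to its variance is $\mu_q/\Delta_q^2$;
\item $\mu_p$ enters $-H$ only through the term $\mu_pVm^p$;
\item $\sum_{X\in\B_p}J_X^p$ has mean $V\mu_p$ and variance $V\Delta_p^2$.
\end{itemize}
All three still hold, so it remains to check Lemma \ref{limit}.

Only $O(L^{q-1})$ of the $q$-tuples of sites contain a repetition. Hence, uniformly in $\sigma$,
\[
L^{1-q}\sum_{X\in\B_q}\sigma_X=\frac{L}{q!}\,m^1(\sigma)^q+O(1).
\]
It follows that the Gaussian process $-\beta H$ has mean $LW(m^1)+O(1)$ and covariance $L\xi(R_{1,2}^1)+O(1)$, where
\[
W(x):=\beta\sum_{q\in Q}\frac{\mu_qx^q}{q!},\qquad
\xi(x):=\beta^2\sum_{q\in Q}\frac{\Delta_q^2x^q}{q!}.
\]
If the means and the covariances of two Gaussian vectors differ entrywise by at most $C$, their values of $\E\log\sum_\sigma e^{Y(\sigma)}$ differ by at most $2C$, by the Gaussian interpolation formula \cite[Section 1.3]{T}. So $\E\psi_L$ converges by Proposition \ref{Chen}. The Gaussian Poincar\'e inequality $\operatorname{Var}f(\bm g)\le\E|\nabla f(\bm g)|^2$ gives
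\begin{equation}\label{Poincare}
\operatorname{Var}\log Z_L\le\beta^2\sum_{q\in Q}\Delta_q^2L^{1-q}|\B_q|=O(L).
\end{equation}
Therefore $\psi_L$ converges in $L^1$ to a constant.
\end{proof}

\begin{notes}
Proposition \ref{Chen} serves only to avoid passing to subsequences. The functions $\E\psi_L$ are convex in $(\Delta,\mu)$, and they are locally bounded uniformly in $L$ because $L\log2\le\E\log Z_L\le\log\E Z_L=O(L)$. Every sequence of volumes thus has a subsequence along which they converge pointwise. By (\ref{Poincare}), the proof of Theorem \ref{MT} applies along that subsequence. Bounded convergence then shows, without Proposition \ref{Chen}, that the variances tend to zero along the full sequence after integration over any bounded interval of $\mu_p$ in (i), or of $\Delta_p$ in (ii).
\end{notes}

\section{Conclusions and discussions}
Theorems \ref{MT} and \ref{MF} give the self-averaging theorem of \cite{IS} for Gaussian finite-range and mean field models, with even or odd $p$. The exceptional set is countable for every choice of the remaining parameters.

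The statement for the overlap on the NM costs only Lemmas \ref{NM} and \ref{touch} beyond the classical statement for the magnetization. Inequality (\ref{key}) does two jobs: it makes $G$ convex, and it carries the differentiability of $G$ over to the mean coupling. It replaces the correlation bounds and the ACGG identities of \cite{IS}, and also the auxiliary observable and the variance comparison of \cite{BM,CI}. Thermal and disorder fluctuations are never separated. In finite dimensions, the proof needs neither Gaussian integration by parts nor a concentration inequality for the free energy.

The argument also locates the possible exceptions on the NM. Self-averaging can fail only where $\Delta_p\mapsto F(\Delta_p,\beta\Delta_p^2)$ is not differentiable, that is, at a first-order transition along the NM. We make no claim at such points.

\begin{thebibliography}{99}

\bibitem{AC} Aizenman, M. and Contucci, P.: On the stability of the quenched state in mean-field spin-glass models. J. Stat. Phys. \textbf{92}, 765--783 (1998)

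\bibitem{BM} Barbier, J. and Macris, N.: The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. Probab. Theory Relat. Fields \textbf{174}, 1133--1185 (2019)

\bibitem{C} Chen, H.-B.: Free energy in spin glass models with conventional order. J. Stat. Phys. \textbf{191} (2024); arXiv:2401.10223

\bibitem{CI} Chen, H.-B. and Issa, V.: Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786 (2025)

\bibitem{CGN} Contucci, P., Giardin\`a, C. and Nishimori, H.: Spin glass identities and the Nishimori line. In Spin Glasses: Statics and Dynamics, Progr. Probab. \textbf{62}, 103--121, Birkh\"auser (2009)

\bibitem{DM} Dominguez, T. and Mourrat, J.-C.: Mutual information for the sparse stochastic block model. arXiv:2209.04513 (2022)

\bibitem{E} Ellis, R. S.: Entropy, Large Deviations, and Statistical Mechanics. Springer (1985)

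\bibitem{GG} Ghirlanda, S. and Guerra, F.: General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. J. Phys. A \textbf{31}, 9149--9155 (1998)

\bibitem{Iba} Iba, Y.: The Nishimori line and Bayesian statistics. J. Phys. A \textbf{32}, 3875--3888 (1999)

\bibitem{IS} Itoi, C. and Sakamoto, Y.: Gauge theory for mixed $p$-spin glasses. arXiv:2306.00371 (2023)

\bibitem{MNC} Morita, S., Nishimori, H. and Contucci, P.: Griffiths inequalities for the Gaussian spin glass. J. Phys. A \textbf{37}, L203 (2004)

\bibitem{N} Nishimori, H.: Internal energy, specific heat and correlation function of the bond-random Ising model. Prog. Theor. Phys. \textbf{66}, 1169--1181 (1981)

\bibitem{NS} Nishimori, H. and Sherrington, D.: Absence of replica symmetry breaking in a region of the phase diagram of the Ising spin glass. AIP Conf. Proc. \textbf{553}, 67 (2001)

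\bibitem{ON} Ohzeki, M. and Nishimori, H.: Nonequilibrium relations for spin glasses with gauge symmetry. J. Phys. Soc. Jpn. \textbf{79}, 084003 (2010); arXiv:1004.2389

\bibitem{P} Panchenko, D.: The Parisi formula for mixed $p$-spin models. Ann. Probab. \textbf{42}, 946--958 (2014)

\bibitem{T} Talagrand, M.: Mean Field Models for Spin Glasses, Volume I. Springer (2011)

\end{thebibliography}
\end{document}
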